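# Bandits with Knapsacks and Predictions: A Short Proof Without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drago, Celli and Eliáš showed that a prediction of the best fixed strategy helps in adversarial Bandits with Knapsacks. With per-round budget $\rho$ and any $\pi\in(0,1)$, a learner can collect a fraction $\pi+(1-\pi)\rho$ of the optimum when the prediction is perfect, and a fraction $(1-\pi)\rho$ regardless of the prediction. Their proof relies on the guarantee of a primal-dual algorithm and treats full and bandit feedback separately. We prove the same theorem, with high probability and any number of resources, in two short lemmas. The primal-dual algorithm is replaced by an ordinary bandit algorithm that never sees a cost. The proof uses only Hoeffding's inequality and the standard regret bound for unconstrained bandits. A separate short argument shows that the resulting trade-off is exactly optimal.

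## 1 INTRODUCTION

In *Bandits with Knapsacks* (BwK), each action earns a reward and consumes resources that must last for $T$ rounds [Badanidiyuru et al., 2018]. Against an adversary, a learner with budget $B=\rho T$ can secure a fraction $\rho$ of the reward OPT of the best fixed strategy [Castiglioni et al., 2022]. The main theorem of Drago et al. [2024] describes what can be gained from an untrusted prediction of that strategy. As in their paper, competitive ratio $1/c$ means reward at least $c\,\mathrm{OPT}-o(T)$.

**Theorem 1.1** (Drago et al. [2024, Theorem 1.1]). *Fix $\rho\in(0,1]$ and $\pi\in(0,1)$. Under either bandit or full feedback, some algorithm for adversarial BwK has, with high probability, competitive ratio $1/(\pi+(1-\pi)\rho)$ if the prediction is perfect (consistency) and $1/((1-\pi)\rho)$ for every prediction (robustness).*

The original proof divides the rounds at random between the prediction and the primal-dual algorithm of Castiglioni et al. [2022]. It imports that algorithm's competitive ratio, whose proof analyzes a Lagrangian game between two regret minimizers. It must then transfer this guarantee to a random part of the input. With full feedback, it simulates the algorithm and compares stopping times. With bandit feedback, it builds a second BwK instance and relates the benchmarks of the two instances.

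### 1.1 OUR RESULTS

We give a proof of Theorem 1.1 that needs neither the imported guarantee nor the two transfer arguments. It rests on one observation: *a learner that acts at most $(1-\pi)B$ times cannot spend more than $(1-\pi)B$.* Such a learner can ignore costs. If its rounds are chosen at random, they contain about a fraction $(1-\pi)B/T=(1-\pi)\rho$ of the reward of the best action. A plain no-regret algorithm collects this amount, which is the required robustness. The other $\pi B$ units of budget go to the prediction.

This gives one algorithm for both feedback models, and one inequality for both ratios. With high probability,

$$
\mathrm{REW}\ \ge\ \pi\,V(\xi^A)+(1-\pi)\rho\,\mathrm{OPT}-\widetilde O(\sqrt T),
$$

where $V(\xi^A)$ is the value of the predicted strategy. Theorem 1.1 asserts the existence of an algorithm, and ours differs from those of Drago et al. We do not revisit their separate result on stochastic inputs.

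We also check that ignoring costs loses nothing: for every $\rho<1$, neither ratio can be improved without worsening the other.

**Organization.** Section 2 fixes the model and states the two tools. Section 3 proves Theorem 1.1. Section 4 contains the lower bound, which that proof does not use. For completeness, Appendix A proves the standard regret bound.

### 1.2 RELATED WORK

**Bandits with Knapsacks.** Immorlica et al. [2022] introduced the adversarial problem and its Lagrangian treatment. Castiglioni et al. [2022] obtained the ratio $1/\rho$. Their analysis already compares the learner with the best unconstrained action, and we use the same comparator. Fikioris and Tardos [2023] simplified their algorithm while keeping the two regret minimizers. Bernasconi et al. [2024] avoid dual variables by estimating the constraints. These three algorithms also have no regret on stochastic inputs, a property that Theorem 1.1 does not require.

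**Predictions and random sampling.** The closest work is that of Drago et al. [2024]. From it we keep the split of the budget, the random assignment of rounds, and the idea of following the prediction at a rate slightly below $\pi$. Limiting expenditure by participating in only some rounds is known in online advertising as *throttling*; see Chen et al. [2024]. Our contribution is to observe that throttling at a fixed rate can replace the whole worst-case BwK algorithm in Theorem 1.1.

## 2 PRELIMINARIES

There are $T$ rounds, a set $A$ of $n$ actions, and $m$ resources, each with budget $B=\rho T$. The adversary fixes rewards $f_t:A\to[0,1]$ and costs $c_t:A\to[0,1]^m$ in advance. A void action $\varnothing\in A$ always has cost zero. In round $t$, the learner plays $x_t$ and then sees $f_t(x_t),c_t(x_t)$ (bandit feedback) or $f_t,c_t$ (full feedback). Play ends early if the consumption of some resource exceeds $B$. The total reward is denoted by REW. For a distribution $\xi$ on $A$, we write $f_t(\xi)$ and $c_{t,i}(\xi)$ for the expected reward and the expected cost in resource $i$.

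**Benchmarks.** Draw $z_1,\dots,z_T$ independently from $\xi$. Let $\tau$ be the first round in which their cumulative cost exceeds $B$ in some resource, with $\tau=T$ if there is none. Define

$$
V(\xi):=\mathbb E\sum_{t\le\tau}f_t(z_t),\qquad \mathrm{OPT}:=\sup_\xi V(\xi),\qquad M:=\max_{x\in A}\sum_{t\le T}f_t(x).
$$

Counting the reward of round $\tau$ only strengthens the benchmark. Since $V(\xi)\le\sum_{t\le T}f_t(\xi)$, we have $\mathrm{OPT}\le M\le T$. The prediction is a distribution $\xi^A$ given before round 1. It is *perfect* if $V(\xi^A)=\mathrm{OPT}$.

**Tools.** Fix a failure probability $\delta\in(0,1)$ and set

$$
D:=\sqrt{\tfrac T2\ln\tfrac{8mT}{\delta}}\ \ge\ 1 .
$$

**Proposition 2.1** (Hoeffding [1963]). *Let $S$ be a sum of at most $T$ independent random variables with values in $[0,1]$. Each of the events $S>\mathbb ES+D$ and $S<\mathbb ES-D$ has probability at most $e^{-2D^2/T}=\delta/(8mT)$.*

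The second tool concerns ordinary bandits, without budgets or predictions.

**Proposition 2.2** (Exp3-IX; Neu [2015], see Appendix A). *Given $K$ and $\beta\in(0,1)$, there is a bandit algorithm whose actions $y_1,\dots,y_K$, on any fixed rewards $g_1,\dots,g_K:A\to[0,1]$, satisfy with probability at least $1-\beta$*

$$
\sum_{t\le K}g_t(y_t)\ \ge\ \max_{x\in A}\sum_{t\le K}g_t(x)-5\sqrt{nK\ln(n/\beta)} .
$$

## 3 ADVERSARIAL SETTING

### 3.1 ALGORITHM

Algorithm 1 uses only bandit feedback, so it runs in both models.

> **Algorithm 1: Adversarial setting, either feedback model**
>
> **Input:** $\xi^A,\pi,\delta,B,T$.
>
> 1. Set $p:=\max\{0,\ \pi-3D/B\}$ and $q:=(1-\pi)\rho$.
> 2. Independently put each round in a set $P$ with probability $p$, in a set $Q$ with probability $q$, and in neither with probability $1-p-q$. Independently of this, draw $a_1,\dots,a_T$ i.i.d. from $\xi^A$.
> 3. Let $L$ consist of the first $\lfloor(1-\pi)B\rfloor$ rounds of $Q$, or all of $Q$ if it has fewer. Start Exp3-IX with $K=|L|$ and $\beta=\delta/2$.
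> 4. For $t=1,\dots,T$:
>    - if $t\in L$, play the next action of Exp3-IX and report its reward to Exp3-IX;
>    - if $t\in P$ and the earlier rounds of $P$ consumed at most $\pi B-1$ of every resource, play $a_t$;
>    - in all other cases, play $\varnothing$.

The rounds in $P$ consume at most $\pi B$ of each resource, and those in $L$ consume at most $|L|\le(1-\pi)B$. Hence the budget is never exceeded. Let $\mathrm{REW}_P$ and $\mathrm{REW}_L$ be the rewards earned in these two disjoint sets of rounds.

### 3.2 CONSISTENCY AND ROBUSTNESS

We begin with the rounds given to the prediction.

**Lemma 3.1.** *With probability at least $1-\delta/4$, we have $\mathrm{REW}_P\ge\pi V(\xi^A)-5D/\rho$.*

*Proof.* Write $\xi=\xi^A$ and $V=V(\xi)$. If $p=0$, then $\pi V\le\pi T\le 3D/\rho$ and there is nothing to prove. So assume $p=\pi-3D/B>0$.

Let $s$ be the first round such that $\sum_{t\le s}c_{t,i}(\xi)>B+D$ for some resource $i$, with $s=T$ if there is none. This round is not random. In the definition of $V$, the event $\tau>s$ requires $s<T$, and it requires $\sum_{t\le s}c_{t,i}(z_t)$ to fall more than $D$ below its mean for that resource $i$. Proposition 2.1 gives $\Pr(\tau>s)\le1/T$, and therefore

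$$
V\le\sum_{t\le s}f_t(\xi)+1 .
$$

Apply Proposition 2.1 to $m+1$ further sums. Except with probability $(m+1)\delta/(8mT)\le\delta/4$, we have

$$
\sum_{t<s}\mathbf 1[t\in P]\,c_{t,i}(a_t)\ \le\ p(B+D)+D\ \le\ \pi B-D\qquad\text{for every } i, \tag{3.1}
$$

$$
\sum_{t\le s}\mathbf 1[t\in P]\,f_t(a_t)\ \ge\ p(V-1)-D . \tag{3.2}
$$

Since $D\ge1$, inequality (3.1) shows that the algorithm plays $a_t$ in every round $t\in P$ with $t\le s$. By (3.2) and $V\le T$,

$$
\mathrm{REW}_P\ \ge\ \pi V-3DT/B-1-D\ \ge\ \pi V-5D/\rho .\qquad\square
$$

The second lemma involves no costs.

**Lemma 3.2.** *With probability at least $1-3\delta/4$, we have $\mathrm{REW}_L\ge qM-3D-5\sqrt{nB\ln(2n/\delta)}$.*

*Proof.* Let $x^*$ attain $M$. By Proposition 2.1, except with probability $\delta/4$,

$$
|Q|\le qT+D=(1-\pi)B+D\qquad\text{and}\qquad\sum_{t\in Q}f_t(x^*)\ge qM-D .
$$

In that case $|Q\setminus L|\le D+1\le2D$, so $\sum_{t\in L}f_t(x^*)\ge qM-3D$.

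Conditionally on $L$, Exp3-IX faces a fixed sequence of at most $B$ reward functions. By Proposition 2.2, except with probability $\delta/2$, it earns at least $\sum_{t\in L}f_t(x^*)-5\sqrt{nB\ln(2n/\delta)}$. $\square$

**Theorem 3.3.** *For every input and every prediction $\xi^A$, Algorithm 1 respects the budget and, with probability at least $1-\delta$, earns*

$$
\mathrm{REW}\ \ge\ \pi V(\xi^A)+(1-\pi)\rho\,\mathrm{OPT}-\mathcal E,\qquad \mathcal E:=\frac{8D}{\rho}+5\sqrt{nB\ln\frac{2n}{\delta}} .
$$

*Proof.* Add the bounds of Lemmas 3.1 and 3.2, and use $M\ge\mathrm{OPT}$ and $\rho\le1$. $\square$

*Proof of Theorem 1.1.* In Theorem 3.3, use $V(\xi^A)=\mathrm{OPT}$ for a perfect prediction and $V(\xi^A)\ge0$ for an arbitrary one. For fixed $\rho,n,m$, the error is $\mathcal E=O\big(\sqrt{T\log(T/\delta)}\big)$, which is $o(T)$ even for $\delta=1/T$. $\square$

For $\delta\le1/2$, the error has the form $o(T)\sqrt{\log(1/\delta)}$. Algorithm 1 therefore also meets the quantitative guarantees in Theorems 3.4 and 3.9 of Drago et al. [2024].

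**Remark.** Under full feedback, the dependence on $n$ can be made logarithmic. Replace Exp3-IX by exponential weights, whose regret is at most $\sqrt{(K/2)\ln n}+\sqrt{(K/2)\ln(1/\beta)}$ with probability at least $1-\beta$ [Cesa-Bianchi and Lugosi, 2006, Chapter 4]. Only the second term of $\mathcal E$ changes.

## 4 LOWER BOUND

Drago et al. [2024, Theorem 1.2] state that their trade-off is optimal up to a factor of two. In fact it is exactly optimal. We use blocks of rapidly growing rewards, as in the lower bounds without predictions of Balseiro and Gur [2019] and Fikioris and Tardos [2023]. As in the two-block example of Drago et al., the prediction favors the first block.

**Theorem 4.1.** *Fix $\rho\in(0,1)$ and $a,b\ge0$. Consider full feedback, one resource and $\lfloor1/\rho\rfloor+2$ actions. Suppose that an algorithm has expected reward at least $a\,\mathrm{OPT}-o(T)$ for perfect predictions and at least $b\,\mathrm{OPT}-o(T)$ for all predictions, uniformly over inputs. Then*

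$$
\rho a+(1-\rho)b\le\rho .
$$

The fractions $a=\pi+(1-\pi)\rho$ and $b=(1-\pi)\rho$ give equality. Algorithm 1 with $\delta=1/T$ attains them in expectation.

*Proof.* Let $k=\lfloor1/\rho\rfloor+1$, label the non-void actions $1,\dots,k$, and fix $\epsilon\in(0,1)$. For large $T$ we have $k\lfloor B\rfloor\ge T$. We can thus split the rounds into consecutive blocks $J_1,\dots,J_k$ of size at most $B$, with $|J_1|=\lfloor B\rfloor$.

Define $k$ instances. In instance $j$, each action $i\le j$ has reward $\epsilon^{k-i}$ and cost $1$ during $J_i$. All other rewards and costs are zero. Always playing action $j$ shows that $\mathrm{OPT}\ge\epsilon^{k-j}|J_j|$ in instance $j$. In every instance the prediction is action $1$, which is perfect for instance $1$.

Let $u_i$ be the expected number of plays of action $i$ during $J_i$ in instance $k$. The budget gives $\sum_iu_i\le B+1$. Instances $j$ and $k$ agree until the end of $J_j$, so the expected reward in instance $j$ is at most

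$$
\sum_{i\le j}\epsilon^{k-i}u_i\ \le\ \epsilon^{k-j}(u_j+\epsilon T).
$$

The assumed guarantees imply $u_1+\epsilon T\ge a|J_1|-o(T)$, and $u_j+\epsilon T\ge b|J_j|-o(T)$ for $j\ge2$. Summing gives

$$
a\lfloor B\rfloor+b\,(T-\lfloor B\rfloor)\ \le\ B+1+k\epsilon T+o(T).
$$

Divide by $T$, let $T\to\infty$, and then let $\epsilon\to0$. $\square$

## 5 CONCLUSIONS

The optimal trade-off between consistency and robustness in adversarial BwK follows from random sampling and unconstrained regret minimization. Costs matter only in deciding when to stop following the prediction. Our algorithm idles in many rounds even when the input is benign, so it does not have the no-regret guarantee that primal-dual methods offer on stochastic inputs. It would be interesting to know how much of that guarantee can be combined with the exact adversarial trade-off.

## A THE UNCONSTRAINED REGRET BOUND

This is the argument of Neu [2015], with constants left unoptimized.

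*Proof of Proposition 2.2.* Put $\lambda=\ln(n/\beta)$. If $K<n\lambda$, any algorithm has regret at most $K\le\sqrt{nK\lambda}$. So assume $K\ge n\lambda$, and set $\eta=\sqrt{\lambda/(nK)}$ and $\ell_t=1-g_t$. Exp3-IX draws $y_t$ from the distribution $w_t$ defined by

$$
w_t(x)\propto\exp\Big(-\eta\sum_{u<t}\hat\ell_u(x)\Big),\qquad \hat\ell_t(x)=\frac{\mathbf 1[y_t=x]\,\ell_t(x)}{w_t(x)+\eta}.
$$

Write $H(x)=\sum_t\ell_t(x)$ and $\hat H(x)=\sum_t\hat\ell_t(x)$.

Fix $x$ and $t$, and let $z=\eta\ell_t(x)/w_t(x)$. If $y_t=x$, then $\eta\hat\ell_t(x)\le z/(1+z)\le\ln(1+z)$. Otherwise $\hat\ell_t(x)=0$. Given the past, the expectation of $e^{\eta\hat\ell_t(x)}$ is thus at most $1+w_t(x)z\le e^{\eta\ell_t(x)}$. It follows that $\mathbb E\,e^{\eta(\hat H(x)-H(x))}\le1$. By Markov's inequality and a union bound, with probability at least $1-\beta$,

$$
\hat H(x)\le H(x)+\lambda/\eta\qquad\text{for all }x. \tag{A.1}
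$$

Let $\Phi_t=\sum_x\exp(-\eta\sum_{u\le t}\hat\ell_u(x))$. We use three facts: $e^{-v}\le1-v+v^2/2$ for $v\ge0$, the bound $w_t(x)\hat\ell_t(x)\le1$, and the identity $\sum_xw_t(x)\hat\ell_t(x)=\ell_t(y_t)-\eta\sum_x\hat\ell_t(x)$. They give

$$
\ln\frac{\Phi_t}{\Phi_{t-1}}\ \le\ \sum_xw_t(x)\Big(-\eta\hat\ell_t(x)+\frac{\eta^2}2\hat\ell_t(x)^2\Big)\ \le\ -\eta\,\ell_t(y_t)+\frac{3\eta^2}{2}\sum_x\hat\ell_t(x).
$$

Sum over $t$, using $\Phi_0=n$ and $\Phi_K\ge e^{-\eta\hat H(x)}$. On the event (A.1), every $x$ satisfies

$$
\sum_t\ell_t(y_t)-H(x)\ \le\ \frac{\lambda+\ln n}{\eta}+\frac{3\eta n}{2}\Big(K+\frac\lambda\eta\Big)\ \le\ \frac72\sqrt{nK\lambda}+\frac32n\lambda\ \le\ 5\sqrt{nK\lambda}.\qquad\square
$$
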